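\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Div}{\mathrm{Diversity}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\St}{\mathrm{Star}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Limits of Generating Structurally Diverse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several heuristics are available for generating structurally diverse graphs, but it is not known how much diversity can be attained. We answer this question for the distances that compare all subgraph counts at once: the total variation distance $D_k$ between the distributions of $k$-node induced subgraphs, and the sampling distance $D=\sum_k2^{-k}D_k$ of graph limit theory. There are $2^{\Theta(k^2)}$ independent subgraph densities on $k$ nodes. Nevertheless, we show that the logarithm of the largest number of graphs at pairwise $D_k$-distance at least $\eps$ is $4^k/\eps^2$, up to a factor polynomial in $k$, for all $k^{-k}\le\eps\le1-1/k$. For $D$, the best minimum distance among $N$ graphs is $1/\sqrt{\log N}$, up to a power of $\log\log N$. A deterministic generator attains these bounds with almost the fewest nodes possible. The upper bounds come from a sampling theorem: $O(k^22^k/\eps^2)$ random nodes of any graph preserve its entire $k$-node distribution. We also obtain nearly tight bounds on the number of nodes needed to cover the space of graphs and on the number of queries needed to estimate a graphlet distribution.
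\end{abstract}

\section{Introduction}

Graph algorithms and graph neural networks are often evaluated on synthetic data. Such an evaluation is informative only if the test graphs exhibit many kinds of structure, and samples from one random graph model usually do not. For this reason, \citet{velik} introduced the problem of generating $N$ graphs that are maximally diverse with respect to a given graph distance. Their greedy, genetic, local and neural methods clearly outperform standard generators.

However, there is no benchmark against which such methods can be judged. The guarantee for their greedy algorithm is relative to a pre-generated pool, and it does not say how the pool compares with the set of all graphs. Three basic questions are left open. How many structurally different graphs exist? How many nodes must they have? Can an almost optimal set be produced without searching through the space of graphs?

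We answer these questions for graphlet distances, which call two graphs different if \emph{some} property of a random $k$-node sample tells them apart. The corresponding descriptor has $2^{(1/2-o(1))k^2}$ degrees of freedom \citep{els}, so one might expect that about this many bits are needed to locate a graph in the descriptor space. We show that at constant precision the right number of bits is $4^k$, up to a factor polynomial in $k$. To our knowledge, neither the upper nor the lower bound was known before.

The two bounds come from two algorithms. The first compresses an arbitrary graph to a random subgraph on about $2^k$ nodes, where the usual analysis asks for $2^{\Theta(k^2)}$ nodes. The second turns the words of an error-correcting code into graphs. It produces $2^{4^k/\mathrm{poly}(k)}$ graphs, any two of which can be told apart with high probability from a single $k$-node sample.

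We then derive three consequences. We solve the diversity problem for the sampling distance, up to a power of $\log\log N$. We show that at fine precision, covering the space requires much larger graphs than being diverse does. Finally, we reduce the cost of estimating a graphlet distribution from $2^{\Theta(k^2)}/\eps^2$ to $O(k^44^k/\eps^2)$ queries, which is optimal up to a factor polynomial in $k$. Complete proofs are given in the appendices.

\section{Defining diversity and coverage}

\subsection{Problem setup}

All graphs are finite, simple and undirected, and $\log$ is the binary logarithm. Given a graph distance $d$ and graphs $S=\{G_1,\dots,G_N\}$, we put
\[
\Div_d(S)=\min_{i\ne j}d(G_i,G_j).
\]
The task is to maximize this value over all choices of $N$ graphs on $n$ nodes. This is the problem of \citet{velik} with the Bottleneck measure, which is the limiting case $\gamma\to\infty$ of their Energy measure. We use Bottleneck because a lower bound on it controls every pair of graphs, and because it is directly related to coverage (Section~\ref{sec:size}).

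\subsection{Graph distances}

For a graph $G$ and a tuple $x=(x_1,\dots,x_k)$ of its nodes, let $G[x]$ be the graph on $[k]=\{1,\dots,k\}$ in which $i$ and $j$ are adjacent iff $x_i$ and $x_j$ are adjacent in $G$. The \emph{graphlet distribution} $P_k(G)$ is the law of $G[x]$ when the $x_i$ are independent and uniform. With $\TV$ denoting total variation distance, we define
\[
D_k(G,G')=\TV\big(P_k(G),P_k(G')\big),\qquad D(G,G')=\sum_{k\ge2}2^{-k}D_k(G,G').
\]
The distribution $P_k(G)$ is the descriptor behind the graphlet kernel \citep{sherv}. The distance $D$ is the \emph{sampling distance}, which metrizes the convergence of dense graphs \citep{lovasz,grohe}.\footnote{We sample with replacement, as one does for graphons. Sampling without replacement from an $n$-node graph changes $P_k$ by at most $k^2/(2n)$. Forgetting the order of the sampled nodes does not change $D_k$.}

These distances do not require choosing a list of relevant properties. Indeed, $D_k(G,G')$ is the largest difference between the expectations under $G$ and $G'$ of any $[0,1]$-valued statistic of $k$ random nodes. In particular, a set that covers the space for $D_k$ covers it for all such statistics simultaneously.

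\subsection{Measuring the size of the space of graphs}\label{sec:size}

Let $M_k(\eps)$ be the largest number of graphs, of any sizes, with pairwise $D_k$-distances at least $\eps$. This is essentially the \#Circles measure of \citet{xie} applied to the set of all graphs. It also describes coverage. Every graph is at distance less than $\eps$ from some member of a maximal $\eps$-separated set, while fewer than $M_k(\eps)$ graphs cannot cover the space with any radius less than $\eps/2$. Our main result is the following.

\begin{theorem}\label{thm:size}
There is an absolute constant $C$ such that:
\begin{enumerate}
\item[(a)] For all $k\ge2$ and $0<\eps\le1$, we have $\log M_k(\eps)\le3k^4\,4^k/\eps^2$.
\item[(b)] For all large $k$ and $k^{-k}\le\eps\le1-1/k$, we have $\log M_k(\eps)\ge k^{-C}\,4^k/\eps^2$.
\item[(c)] As $k\to\infty$, uniformly over $2^{-2^k}\le\eps\le1-1/k$,
\[
\log\log M_k(\eps)=(1+o(1))\min\big\{2k+2\log(1/\eps),\ k^2/2\big\}.
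\]
\end{enumerate}
\end{theorem}

By part (c), the full dimension of the descriptor becomes visible only at precision about $2^{-k^2/4}$. The proof is in Appendix~\ref{app:size}, and earlier work is discussed in Appendix~\ref{app:related}.

\section{Algorithms for coverage and diversity}

\subsection{Sampling algorithm}

The first algorithm replaces a graph $G$ by a short summary. It has parameters $m$ and $r$. In each of $r$ independent rounds, it draws $m$ independent uniform nodes $x=(x_1,\dots,x_m)$ and records $G[x]$. The estimate $\hat P$ is the law of the graph induced by $k$ distinct random positions, in random order, of a random round.

\begin{theorem}\label{thm:sampling}
For every graph $G$ and all $k\ge2$, $m\ge k^22^k$ and $r\ge1$,
\[
\E\,\TV\big(\hat P,P_k(G)\big)\le k\sqrt{\frac{2^k}{rm}}.
\]
\end{theorem}

The reason is that the estimate has to be accurate for only one node at a time. Once $k-1$ nodes are fixed, the last node can attach to them in just $2^{k-1}$ ways, however many graphlets there are in total. Appendix~\ref{app:sampling} proves the theorem and the following corollary.

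\begin{corollary}\label{cor:sampling}
Let $x$ be a tuple of $m\ge1$ independent uniform nodes of $G$. Then
\[
\E\,D_k(G,G[x])\le2k\sqrt{2^k/m}\qquad\text{and}\qquad\E\,D(G,G[x])\le16/\sqrt m.
\]
\end{corollary}

\subsection{Code-based generator}

The second algorithm stores a codeword in a graph so that a small sample can read it. Most nodes are \emph{rulers}, each carrying a vector $a\in\F_2^\ell$, where $\ell$ can be as large as $k-O(\log k)$. A small fraction are \emph{data nodes}, each carrying a label $x\in\F_2^\ell$. A data node is adjacent to a ruler iff $\langle a,x\rangle=1$. The rulers in a sample typically span $\F_2^\ell$, so they reveal the label of every sampled data node. The edge between data nodes $x$ and $y$ stores the symbol at position $(x,y)$ of a codeword of length $4^\ell$. Thus a sample reveals a few random symbols together with their positions.

Two more ingredients are needed. Sampled nodes have no names, so we add a small rigid \emph{frame} that identifies the role of each node without error. To store more than $4^\ell$ symbols, we let many data nodes share a label and read random signed averages of their symbols.

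\begin{theorem}\label{thm:generator}
There is an absolute constant $C$ such that the following holds for all large $k$. Let $N\ge2$, $L=\log N\le2^{k^2/10}$ and $n\ge k^C\sqrt L$. There is a set $S$ of $N$ graphs on $n$ nodes such that
\begin{enumerate}
\item[(a)] if $L\le4^k/k^C$, then $\Div_{D_k}(S)\ge1-1/k$;
\item[(b)] in all cases, $\Div_{D_k}(S)\ge k^{-C}\min\{1,\ 2^kL^{-1/2-10/k}\}$.
\end{enumerate}
After a deterministic preprocessing in time $k^{O(\log k)}$, each graph of $S$ can be computed from its index in deterministic time polynomial in $n$.
\end{theorem}

The construction is described and analyzed in Appendix~\ref{app:generator}. Since $D_k\le1$, the set in (a) is asymptotically optimal for Bottleneck, for the average distance, and for Energy with any fixed $\gamma$. By Theorem~\ref{thm:size}(a), no $N$ graphs have diversity above $2k^22^k/\sqrt L$. Hence (b) is optimal up to a factor polynomial in $k$ whenever $L\le k^{O(k)}$. The number of nodes is also optimal up to such a factor, because $N$ distinct graphs on $n$ nodes exist only if $n\ge\sqrt{2L}$.

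\section{Consequences}\label{sec:consequences}

The results of this section are proved in Appendix~\ref{app:consequences}.

\paragraph{Optimal diversity for the sampling distance}
For $D$, the answer involves no parameter $k$ and no upper limit on $N$.

\begin{theorem}\label{thm:D}
There is an absolute constant $C$ such that the following holds for all large $N$ and all $n\ge\sqrt{\log N}\,(\log\log N)^C$. The maximum over sets $S$ of $N$ graphs on $n$ nodes satisfies
\[
\frac{(\log\log N)^{-C}}{\sqrt{\log N}}\le\max_S\Div_D(S)\le\frac{C(\log\log N)^{7/2}}{\sqrt{\log N}}.
\]
The lower bound is attained by a deterministic algorithm that takes time polynomial in $n$ per graph.
\end{theorem}

Thus, once $n$ is slightly larger than is needed for $N$ distinct graphs to exist, additional nodes bring almost no additional diversity.

\paragraph{Diversity versus coverage}
Let $n_k(\eps)$ be the least $n$ such that every graph is within $D_k$-distance $\eps$ of some graph on at most $n$ nodes.

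\begin{theorem}\label{thm:nodes}
We always have $n_k(\eps)\le\lceil4k^22^k/\eps^2\rceil$. As $k\to\infty$, uniformly over $2^{-k^2/10^5}\le\eps\le1/3$,
\[
n_k(\eps)=\big(2^k/\eps^2\big)^{1+o(1)}.
\]
\end{theorem}

So, in the worst case, no method of shrinking a graph is substantially better than random sampling. The theorem also separates diversity from coverage, two terms that \citet{velik} use as synonyms. Take $\eps=2^{-k}$. Graphs on $4^{k+o(k)}$ nodes already attain the bound in Theorem~\ref{thm:size}(b), but every $\eps$-cover contains a graph on at least $8^{k-o(k)}$ nodes.

\paragraph{Cost of computing the descriptor}
Let $Q_k(\eps)$ be the least number of adjacency queries with which a randomized adaptive algorithm can, for every graph $G$, estimate $P_k(G)$ within total variation $\eps$ with probability at least $2/3$. The sampling scheme of \citet{sherv} gives $Q_k(\eps)\le2^{(1/2+o(1))k^2}/\eps^2$.

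\begin{theorem}\label{thm:queries}
There is an absolute constant $C$ such that, for all large $k$ and $k^{-k}\le\eps\le1/4$,
\[
k^{-C}\,4^k/\eps^2\le Q_k(\eps)\le5k^4\,4^k/\eps^2.
\]
The upper bound uses non-adaptive queries and holds for all $k\ge2$ and $0<\eps\le1$.
\end{theorem}

\section{Conclusion}

For graphlet distances, we have determined how many structurally different graphs exist and how large they must be, and we have shown how to generate an almost optimal set without search.

The results have limitations. The upper bounds hold for all $k$ with small constants, but the lower bounds are asymptotic and our constant $C$ is large. We therefore make no claim that the generator improves on heuristics for graphs with a few dozen nodes. Also, $D_k$ sees only dense structure, and our results do not cover spectral or shortest-path distances. Finally, we do not know the exact polynomial factors. In particular, it would be interesting to decide whether $\log M_k(1/2)=\Theta(4^k)$.

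\appendix

\section{Related work}\label{app:related}

\paragraph{Diversity}
\citet{xie} and \citet{mp} study which functions of pairwise distances are good diversity measures. We fix the measure and ask how large it can be on graphs. Codes whose words are graphs are studied by \citet{codes} and \citet{kps}. There the nodes are labeled, and distance is defined through the symmetric difference of edge sets.

\paragraph{Subgraph statistics}
\citet{els} showed that the densities of connected graphs can be varied independently. This determines the dimension of the set of graphlet distributions, which governs $M_k(\eps)$ for fixed $k$ and $\eps\to0$. At constant $\eps$, the dimension gives only $\log M_k(\eps)\le2^{O(k^2)}$. The standard concentration bounds for sampled subgraph densities \citep{lovasz}, summed over all graphlets, require $2^{\Theta(k^2)}$ nodes. In property testing, all $k$-node statistics are controlled through regular partitions, at a tower-type \citep{fn} or doubly exponential \citep{gks} cost. Those works solve the different task of estimating the edit distance to a property.

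\paragraph{Techniques}
Our upper bound uses the decomposition of \citet{hoeffding} and Maurey's idea of building a cover from averages \citep{pisier}. The overall picture resembles identification via channels. There, doubly exponentially many distributions are pairwise distinguishable \citep{ad}, and the converse follows by approximating output distributions \citep{hv}. Revealing a random symbol of a codeword together with its position is a standard device in that theory. Our setting differs in that the distributions must come from sampling the nodes of a graph, and this restriction determines the value $4^k$. Identifying nodes by their adjacency to a small reference set goes back to \citet{bes}, and our frame is related to the robustly self-ordered graphs of \citet{gw}.

\section{Analysis of the sampling algorithm}\label{app:sampling}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
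Write $P=P_k(G)$ and $\theta=\sqrt{2^k/m}\le1/k$. Let $\|\cdot\|$ be the $L^2$ norm of a random variable. We first consider $r=1$.

For a graph $F$ on $[k]$, let $f^F(y)$ be the indicator of $G[y]=F$, where $y_1,\dots,y_k$ are independent uniform nodes. Take the Hoeffding decomposition $f^F=\sum_{I\subseteq[k]}f^F_I$. Here $f^F_I$ depends only on $y_I$ and has mean zero in each of these variables. The terms are orthogonal, $f^F_\emptyset=P(F)$, and $\E[f^F\mid y_I]=\sum_{I'\subseteq I}f^F_{I'}$.

Fix $I$ with $|I|=j\ge1$, and let $\bar I=[k]\setminus I$. By orthogonality and Minkowski's integral inequality,
\[
\|f^F_I\|\le\big\|\E[f^F\mid y_I]\big\|\le\E_{y_{\bar I}}\sqrt{\E_{y_I}f^F(y)^2}=\E_{y_{\bar I}}\sqrt{\Pr(G[y]=F\mid y_{\bar I})}.
\]
Given $y_{\bar I}$, only the $e_j=j(k-1)-\binom j2$ pairs that meet $I$ are undetermined. Hence at most $2^{e_j}$ graphs $F$ have positive conditional probability, and the Cauchy--Schwarz inequality gives
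\begin{equation}\label{eq:key}
\sum_F\|f^F_I\|\le2^{e_j/2}.
\end{equation}

We have $\hat P(F)-P(F)=\sum_{I\ne\emptyset}U^F_I$, where $U^F_I$ is the average of $f^F_I((x_{\iota(i)})_{i\in I})$ over all injections $\iota:I\to[m]$. Group the injections by their image. This writes $U^F_I$ as an average of $\binom mj$ random variables, each of norm at most $\|f^F_I\|$. They are pairwise orthogonal, since $f^F_I$ has mean zero in each variable. Therefore $\|U^F_I\|\le\binom mj^{-1/2}\|f^F_I\|$.

Since $m\ge2k$ and $j!\le2^{\binom j2}$, we have $\binom mj\ge(m/2)^j2^{-\binom j2}$. Together with \eqref{eq:key}, this gives $\sum_F\|U^F_I\|\le\theta^j$. Summing over $I$,
\[
\sum_F\|\hat P(F)-P(F)\|\le(1+\theta)^k-1\le2k\theta.
\]
Averaging $r$ independent rounds divides each norm on the left by $\sqrt r$. The theorem follows, because $\E\,\TV(\hat P,P)\le\frac12\sum_F\|\hat P(F)-P(F)\|$.
\end{proof}

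\begin{proof}[Proof of Corollary~\ref{cor:sampling}]
The first bound is trivial for $m<k^22^k$. Otherwise, apply the theorem with $r=1$. The laws $\hat P$ and $P_k(G[x])$ differ only in whether positions may repeat, so their distance is at most $k^2/(2m)\le k\sqrt{2^k/m}$. The second bound follows from $\sum_{k\ge2}k2^{-k/2}<8$.
\end{proof}

\section{The code-based generator}\label{app:generator}

From now on, $k$ is assumed to be large in all lower bounds.

\subsection{Standard tools}\label{app:tools}

\paragraph{Codes}
There is a constant $0<\kappa<1$ such that, for every length $d$, there is a code in $\{-1,1\}^d$ with $2^{\lfloor\kappa d\rfloor}$ words, pairwise Hamming distances at least $\kappa d$, and polynomial-time encoding. It is obtained by padding the codes of \citet{justesen}. If $\kappa d\ge2\log N$ and $N\ge2$, the code has at least $N$ words.

\paragraph{Rulers}
For $1\le\ell\le k$, one can construct in time $k^{O(1)}$ a multiset $A$ of at most $k^5$ vectors in $\F_2^\ell$ such that $\Pr_{a\in A}(\langle a,x\rangle=0)\le(1+1/k)/2$ for all $x\ne0$ \citep{aghp}. If $\ell+i\le k$, a union bound over $x$ gives
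\begin{equation}\label{eq:span}
\Pr(\ell+i\text{ independent uniform elements of $A$ do not span }\F_2^\ell)\le e\,2^{-i}.
\end{equation}

\paragraph{Four-wise independent signs}
Let $|U|<2^{\lfloor d/2\rfloor}$. Identify $U$ with a set of nonzero elements of the field of order $2^{\lfloor d/2\rfloor}$, and let $w(u)\in\F_2^d$ be the vector $(u,u^3)$, padded by a zero if needed. For uniform $z\in\F_2^d$, the signs $\sigma_u(z)=(-1)^{\langle w(u),z\rangle}$ are uniform and four-wise independent \citep{abi}. For independent uniform $z,z'$ and real coefficients $\Delta$ with Euclidean norm $|\Delta|$,
\begin{equation}\label{eq:fourth}
\E\Big|\sum_u\Delta_u\sigma_u(z)\Big|\ge\frac{|\Delta|}{\sqrt3},\qquad
\E\Big|\sum_{u,v}\Delta_{uv}\sigma_u(z)\sigma_v(z')\Big|\ge\frac{|\Delta|}{3}.
\end{equation}
This is the fourth moment method \citep{berger}. Both sums have second moment $|\Delta|^2$, and the first has fourth moment at most $3|\Delta|^4$. With $Y_u=\sum_v\Delta_{uv}\sigma_v(z')$, the second has fourth moment at most $3\E(\sum_uY_u^2)^2\le3\big(\sum_u\sqrt{\E Y_u^4}\big)^2\le9|\Delta|^4$. Now use H\"older's inequality in the form $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}$. The same bounds hold for fully independent signs.

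\subsection{The frame}

Suppose we have a graph $Z$ on $[t]$ and a word $c_\rho\in\{0,1\}^t$ for each of $\lfloor2^{t/20}\rfloor$ possible \emph{roles} $\rho$. A \emph{framed graph} is built as follows. Take a graph of chromatic number at most $\sqrt t$ and assign a role to each node. Add a disjoint copy of $Z$, called the frame, and join each node of role $\rho$ to the frame nodes $a$ with $c_\rho(a)=1$.

\begin{lemma}\label{lem:frame}
For every large $t$, one can find $Z$ and the words $c_\rho$ in time $2^{O(t^2)}$ so that the following holds for every framed graph $G_0$ and every $J\subseteq[t]$ with $|J|\ge0.9t$.
\begin{enumerate}
\item[(i)] The only map $\phi:J\to V(G_0)$ that preserves the adjacency and non-adjacency of $Z$ is the identity.
\item[(ii)] The neighbors of a node in $J$ determine, by a rule independent of $G_0$, which frame node it is or which role it has.
\end{enumerate}
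\end{lemma}

\begin{proof}
Let $g=\lceil5\log t\rceil$. We require two properties.
\begin{enumerate}
\item[(F1)] No two disjoint $g$-subsets of $[t]$ induce isomorphic subgraphs of $Z$.
\item[(F2)] The rows of the adjacency matrix of $Z$ and the words $c_\rho$ are pairwise at Hamming distance greater than $t/3$.
\end{enumerate}
A uniformly random $Z$ violates (F1) with probability at most $t^{2g}2^{-\binom g2}=o(1)$. It has two rows within distance $t/3$ with probability $t^2e^{-\Omega(t)}=o(1)$. So exhaustive search finds a suitable $Z$. A Hamming ball of radius $t/3$ contains at most a fraction $e^{-t/18}$ of all words, and $(t+2^{t/20})e^{-t/18}<1$. Hence the words $c_\rho$ can be chosen greedily.

Part (ii) follows from (F2). For part (i), note first that $\phi$ is injective: if $\phi(a)=\phi(b)$, then rows $a$ and $b$ of $Z$ agree on $J$, so $a=b$. By (F1), $Z$ has no independent set of size $2g$. Thus at most $2g\sqrt t$ elements of $J$ are mapped outside the frame.

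Next, consider the elements that are mapped into the frame but are not fixed. The pairs $\{a,\phi(a)\}$ form a graph of maximum degree at most two. So at least a third of these elements form a set $I$ with $\phi(I)\cap I=\emptyset$, and (F1) gives $|I|<g$. Consequently, $\phi$ has at least $0.9t-2g\sqrt t-3g\ge0.8t$ fixed points. For every $a\in J$, the adjacency vector of $\phi(a)$ to the frame agrees with row $a$ of $Z$ on these points. By (F2), $\phi(a)=a$.
\end{proof}

\subsection{From templates to graphs}

A \emph{template} is a graph $B$ of chromatic number at most $\sqrt{\log k}$, whose nodes are partitioned into nonempty classes $V_1,\dots,V_q$ and carry labels $\lambda(v)\in\F_2^\ell$. A \emph{transversal} consists of one node from each class. Let $\T(B)$ be the joint law of the labels and the edges of a uniformly random transversal. The next lemma shows that a sample from an unlabeled graph can simulate $j$ independent transversals.

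\begin{lemma}\label{lem:embed}
Let $t=\lceil120\log k\rceil$ and $1/k\le\mu\le1-1/k$. Let $\ell,q,j,b$ be positive integers with $q\le b$ and $\ell+b+21t\le k$. Consider $k$ independent trials, each of which hits a uniformly random class with probability $\mu$ and misses otherwise. Let $p$ be the probability that there are at most $b$ hits in total and at least $j$ in every class.

For every $n\ge k^{11}\max_i|V_i|$, each template $B$ can be turned into a graph $G(B)$ on $n$ nodes so that, for any two templates with the same classes and labels,
\[
D_k\big(G(B),G(B')\big)\ge(1-k^{-2})\,p\,\TV\big(\T(B)^{\otimes j},\T(B')^{\otimes j}\big).
\]
Given the frame, the construction takes time polynomial in $n$. If $j=1$, $b=q$ and $\mu=q/k$, then $p\ge e^{-q}/(k+1)$.
\end{lemma}

\begin{proof}
\emph{Construction.} Add to $B$ an independent set of rulers, one for each $a\in A$. Join $a$ to $v\in V(B)$ iff $\langle a,\lambda(v)\rangle=1$. Give each ruler its own role and each class one role. There are at most $k^6\le2^{t/20}$ roles, and the chromatic number is at most $\sqrt t$. So we can add the frame and obtain a framed graph $G_0$.

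Put $k'=k-b\ge\ell+21t$, and define a distribution $\pi$ on $V(G_0)$ as follows. With probability $\mu$, pick a uniform class and a uniform node in it. Otherwise, pick each frame node with probability $10/k'$ and a uniform ruler with the remaining probability, which exceeds $1/2$. Every node satisfies $\pi(v)\ge k^{-7}/\max_i|V_i|\ge k^4/n$.

The graph $G(B)$ is a blow-up of $G_0$. Each node $v$ is replaced by $\lfloor\pi(v)n\rfloor$ pairwise non-adjacent copies, and extra copies of one frame node bring the total to $n$. Sampling from $G(B)$ is the same as sampling from $G_0$ according to a distribution $\pi'\ge(1-k^{-4})\pi$. This distribution is constant on each class and does not depend on the edges of $B$.

\emph{The good event.} Let $\mathcal E$ be the event that the $k$ sampled nodes include at least $0.9t$ distinct frame nodes, a spanning set of rulers, and at least $j$ draws from every class. We first bound its probability under $\pi$. Condition on the classes hit by the draws, and assume that the event defining $p$ holds. Consider the first $k'$ draws outside $B$.
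\begin{itemize}
\item They miss more than $0.1t$ frame nodes with probability at most $2^t(1-t/k')^{k'}\le(2/e)^t$.
\item More than $20t$ of them are frame nodes with probability at most $e^{-10t/3}$, by Chernoff's bound.
\item If at most $20t$ are frame nodes, then at least $\ell+t$ are rulers. By \eqref{eq:span}, these fail to span with probability at most $e2^{-t}$.
\end{itemize}
The three bounds sum to less than $k^{-10}$. Hence, under $\pi'$,
\[
\Pr(\mathcal E)\ge(1-k^{-4})^k(1-k^{-10})p\ge(1-k^{-2})p.
\]

\emph{Decoding.} Given only the sampled $k$-node graph, search it for an induced copy of $Z[J]$ for some $J$ with $|J|\ge0.9t$. By Lemma~\ref{lem:frame}, such a copy exists iff at least $0.9t$ distinct frame nodes were sampled, and any copy reveals the roles of all sampled nodes. So we can decide whether $\mathcal E$ holds. If it does not, output a failure symbol. If it does, recover the labels of the sampled nodes of $B$ from their adjacency to the rulers. Then, for $i=1,\dots,j$, output the labels and edges of the transversal formed by the $i$-th draws from the classes.

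The event $\mathcal E$ depends only on the sequence of roles and frame nodes drawn. Given this sequence, the draws from $B$ are independent and uniform in their classes. Thus, conditionally on $\mathcal E$, the output has law $\T(B)^{\otimes j}$. The decoder and $\Pr(\mathcal E)$ are the same for $B$ and $B'$. Since applying a function cannot increase total variation, the inequality follows.

For the last claim, $q$ is a mode of $\mathrm{Bin}(k,q/k)$, so $p\ge\frac1{k+1}\cdot\frac{q!}{q^q}\ge\frac{e^{-q}}{k+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generator}}

Let $t=\lceil120\log k\rceil$. In both cases below, the $i$-th graph is $G(B_H)$, where $H$ is the $i$-th codeword. Finding the frame takes time $k^{O(\log k)}$, and all other steps are polynomial in $n$.

\paragraph{Distances close to one}
Put $q=2$, $j=\lceil(10/\kappa)\ln k\rceil$, $\mu=4j/k$ and $b=8j$. Chernoff's bounds give $p\ge1-2e^{-j/4}-e^{-4j/3}\ge1-k^{-2}$. Let $\ell$ be the least positive integer with $\kappa4^\ell\ge2L$. Since $b+21t=O(\log k)$, there is a constant $C_1$ such that $\ell+b+21t\le k$ whenever $L\le4^k/k^{C_1}$. Assume this bound on $L$.

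Both classes of $B_H$ are copies of $\F_2^\ell$, and each node is its own label. The codeword $H$ has length $4^\ell$, and we join $x\in V_1$ to $y\in V_2$ iff $H(x,y)=-1$. A transversal of $B_H$ always agrees with $H$. For another codeword $H'$, a transversal of $B_{H'}$ agrees with $H$ with probability at most $1-\kappa$. So the total variation in Lemma~\ref{lem:embed} is at least $1-(1-\kappa)^j\ge1-k^{-2}$, and the graphs are at distance at least $(1-k^{-2})^3\ge1-1/k$. The classes have size $O(\sqrt L)$, so $n\ge k^{12}\sqrt L$ suffices.

\paragraph{Larger sets}
Now let $4^k/k^{C_1}<L\le2^{k^2/10}$. Put
\[
h=\Big\lceil\frac{2\log L}k\Big\rceil+1,\qquad q=2h+2,\qquad\ell=k-q-21t,\qquad s=\Big\lceil2^{-\ell}\sqrt{2L/\kappa}\Big\rceil.
\]
Then $\ell\ge k/2$ and $s\le2\sqrt L<2^{\lfloor h\ell/2\rfloor}$. Take a set $U$ of size $s$ and the vectors $w(u)=(w_1(u),\dots,w_h(u))\in(\F_2^\ell)^h$ from Appendix~\ref{app:tools}.

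The template has two data classes $X$ and $Y$. Each is a copy of $\F_2^\ell\times U$, labeled by the first coordinate. It also has $2h$ \emph{seed} classes $W_1,\dots,W_h,W'_1,\dots,W'_h$. Each is a copy of $\F_2^\ell$ in which every node is its own label. The codeword $H$ is indexed by $X\times Y$, and there are at least $N$ codewords because $\kappa4^\ell s^2\ge2L$. The edges are as follows:
\begin{itemize}
\item $(x,u)\in X$ is joined to $(y,v)\in Y$ iff $H(x,u,y,v)=-1$;
\item $(x,u)\in X$ is joined to $z_i\in W_i$ iff $\langle w_i(u),z_i\rangle=1$;
\item $(y,v)\in Y$ is joined to $z'_i\in W'_i$ iff $\langle w_i(v),z'_i\rangle=1$.
\end{itemize}
This graph is bipartite. A transversal reveals the uniform labels $x,y,z,z'$. The parity of its number of edges also reveals the sign $H(x,u,y,v)\sigma_u(z)\sigma_v(z')$.

Let $H\ne H'$ be codewords and $\Delta=H-H'$. Let $\delta_{xy}$ be the fraction of pairs $(u,v)$ with $\Delta(x,u,y,v)\ne0$, so that $\E_{x,y}\delta_{xy}\ge\kappa$. Comparing the conditional means of the sign given the labels, and then using \eqref{eq:fourth}, we get
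\begin{equation}\label{eq:signal}
\TV\big(\T(B_H),\T(B_{H'})\big)\ge\frac12\,\E_{x,y,z,z'}\Big|\frac1{s^2}\sum_{u,v}\Delta(x,u,y,v)\sigma_u(z)\sigma_v(z')\Big|\ge\frac{\E_{x,y}\sqrt{\delta_{xy}}}{3s}\ge\frac\kappa{3s}.
\end{equation}
Lemma~\ref{lem:embed} with $j=1$, $b=q$ and $\mu=q/k$ gives pairwise distances at least $e^{-2h}/(k^2s)$. Since $L>4^k/k^{C_1}$, we have $s\le k^{O(1)}4^h2^{-k}\sqrt L$. Moreover, $(4e^2)^h\le32^h\le2^{10}L^{10/k}$. So the distances are at least $k^{-O(1)}2^kL^{-1/2-10/k}$. The largest class has size $2^\ell s\le k^{O(1)}\sqrt L$. Taking $C$ large enough completes the proof. \qed

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

\paragraph{Part (a)}
Apply Theorem~\ref{thm:sampling} with $m=k^22^k$ and $r=\lfloor4/\eps^2\rfloor+1\le5/\eps^2$. For every graph $G$, some outcome of the algorithm has $\TV(\hat P,P_k(G))<\eps/2$. Two graphs at distance at least $\eps$ cannot share such an outcome. An outcome is described by $r\binom m2\le3k^44^k/\eps^2$ bits.

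\paragraph{Part (b)}
Let $C_2$ be the constant of Theorem~\ref{thm:generator}. If $\eps\ge k^{-C_2}$, use part (a) of that theorem with $L=\lfloor4^k/k^{C_2}\rfloor$. Otherwise, use its part (b) with $L=\lfloor k^{-2C_2-80}4^k/\eps^2\rfloor$. Here $L\le k^{4k}$, so $L^{10/k}\le k^{40}$ and the distances are at least $\eps$.

\paragraph{Part (c)}
Graphlet distributions lie in the unit $\ell_1$ ball of dimension $2^{\binom k2}$. Comparing volumes gives $\log M_k(\eps)\le2^{\binom k2}\log(2/\eps)$. Together with part (a), this proves the upper bound.

For the lower bound, let $\Lambda=\log(1/\eps)$. Part (b) covers $\Lambda\le k\log k$. For $k\log k<\Lambda\le k^2/30$, apply Theorem~\ref{thm:generator}(b) with the largest integer $L$ such that $L^{1/2+10/k}\le k^{-C_2}2^k/\eps$. Then $\log L=(1-o(1))(2k+2\Lambda)\le k^2/10$, as required.

It remains to treat $\Lambda>k^2/30$. Here we use the edges of the sample as the seed. Let $t=\lceil120\log k\rceil$, $\ell=1$ and $q=k-21t-1$, and let all labels be zero. The balanced complete multipartite graph on $[q-2]$ with $\lfloor\sqrt{\log k}\rfloor-1$ parts has $R_0=(1/2-o(1))k^2$ edges. Choose a subgraph $\Gamma$ with exactly $R=\min\{\lfloor2\Lambda\rfloor-4k,R_0\}$ edges. Index the coordinates of $\F_2^R$ by these edges, and let block $i$ consist of the edges $ii'$ with $i'>i$.

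For $i\le q-2$, the class $V_i$ consists of all binary vectors $z_i$ indexed by block $i$. For each edge $ii'$ in block $i$, the node $z_i$ is joined to all of $V_{i'}$ if the corresponding bit is $1$, and to none of $V_{i'}$ otherwise. The class $V_{q-1}$ is a single node, and $V_q=\F_2^R$. Given $H:\F_2^R\to\{-1,1\}$, we join $u\in V_q$ to $z_i\in V_i$ iff $\langle u_i,z_i\rangle=1$, and to the single node iff $H(u)=-1$. The result $B_H$ has chromatic number at most $\sqrt{\log k}$.

The edges of a transversal reveal a uniform $z\in\F_2^R$ and the sign $H(u)(-1)^{\langle u,z\rangle}$. Given $z$, this sign has mean $\hat H(z)=\E_uH(u)(-1)^{\langle u,z\rangle}$. Therefore
\[
\TV\big(\T(B_H),\T(B_{H'})\big)\ge\tfrac12\E_z|\hat H(z)-\hat H'(z)|.
\]

Put $s=2^R$, and call $H$ \emph{good} if $\E_z|\hat H(z)|\ge\frac12s^{-1/2}$. This average is always at most $s^{-1/2}$, by Parseval's identity. For uniformly random $H$, its mean is at least $(3s)^{-1/2}$, by \eqref{eq:fourth}. Hence at least a seventh of all functions are good.

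Fix a good $H$, and let $\psi(z)\in\{-1,1\}$ be the sign of $\hat H(z)$. For uniformly random $H'$, we have $\E_z\psi(z)\hat H'(z)=s^{-1}\sum_uH'(u)\hat\psi(u)$, where $\sum_u\hat\psi(u)^2=1$. By Hoeffding's inequality, this exceeds $\frac14s^{-1/2}$ with probability at most $e^{-s/32}$. When it does not, $\E_z|\hat H(z)-\hat H'(z)|\ge\frac14s^{-1/2}$. So we can greedily choose at least $e^{s/32}/7$ good functions that are pairwise this far apart.

By Lemma~\ref{lem:embed} with $j=1$, $b=q$ and $\mu=q/k$, the corresponding graphs have pairwise distances at least $2^{-2k-R/2}\ge\eps$. Thus $\log\log M_k(\eps)\ge R-O(1)=(1-o(1))\min\{2k+2\Lambda,k^2/2\}$. \qed

\section{Proofs for Section~\ref{sec:consequences}}\label{app:consequences}

\subsection{Proof of Theorem~\ref{thm:D}}

Let $L=\log N$. For the lower bound, let $C_2$ be the constant of Theorem~\ref{thm:generator}, and take the least $k$ with $4^k/k^{C_2}\ge L$. Then $k=\Theta(\log L)$ and $2^k\le\sqrt L(\log L)^{O(1)}$. Theorem~\ref{thm:generator}(a) gives $N$ graphs on $n$ nodes with pairwise $D$-distances at least $2^{-k}(1-1/k)$. The preprocessing time $k^{O(\log k)}$ is less than $n$.

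For the upper bound, suppose that $\Div_D(S)=\eps>0$, and put $K=\lceil\log(2/\eps)\rceil$. The terms with $k>K$ contribute at most $\eps/2$ to $D$. For $2\le k\le K$, let $\eps_k=2^k\eps/(4K)\le1$ and fix a maximal $\eps_k$-separated set for $D_k$. Assign to each graph a nearest member of each of these sets. Two graphs with the same assignment are at $D$-distance less than $\sum_{k=2}^K2^{1-k}\eps_k+\eps/2\le\eps$. So the members of $S$ have different assignments, and Theorem~\ref{thm:size}(a) gives
\[
L\le\sum_{k=2}^K\log M_k(\eps_k)\le48K^7/\eps^2.
\]
Either $\eps\le1/L$, or $K=O(\log L)$. In both cases $\eps=O((\log L)^{7/2}/\sqrt L)$. \qed

\subsection{Proof of Theorem~\ref{thm:nodes}}

The upper bound follows from Corollary~\ref{cor:sampling}. For the lower bound, let $n=n_k(\eps)$ and $\Lambda=\log(1/\eps)$. Since $\eps\le1/3$, the graphs of Theorem~\ref{thm:generator}(a) need different approximations. There are at most $2^{n^2}$ graphs on at most $n$ nodes, so $n\ge2^k/k^{O(1)}$. This suffices when $\Lambda\le k^{3/4}$.

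Assume now that $k^{3/4}<\Lambda\le k^2/10^5$. We use a statistic that takes only about $n$ bits to describe for an $n$-node graph, instead of $n^2$. Put
\[
h=\lceil2\sqrt\Lambda\rceil+1,\qquad t=40h,\qquad\ell=k-t-h-5,\qquad\alpha=(kt)^{-t},\qquad\eta=5k\eps/\alpha^2.
\]
Then $2t+1\le k$, $\ell\ge1$, $h\log k=o(\Lambda)$ and $\eps\le\alpha/2$. Let $s$ be the largest integer such that $k^{-3h}\kappa/(3\sqrt s)>2\eta$. We have $\log s=2\Lambda-O(h\log k)$ and $s\le2^{2\Lambda}<2^{\lfloor h^2/2\rfloor}$. Take a set $U$ of size $s$ and the vectors $w(u)\in(\F_2^h)^h$ from Appendix~\ref{app:tools}.

\paragraph{Star laws}
For a graph $G$ and a coloring $c:V(G)\to\{0,1\}^t$, draw independent uniform nodes $v,y_1,\dots,y_{k-t-1}$. Let $\St(G,c)$ be the joint law of their colors and of the adjacencies between $v$ and the $y_i$. This law is determined by listing, for each node, its color and its number of neighbors of each color. Hence the logarithm of the number of star laws of graphs on at most $n$ nodes is at most $n2^{t+1}\log(n+1)$.

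\paragraph{Hard graphs}
Let $H$ be a codeword indexed by $\F_2^\ell\times U$. Take data nodes $(x,u)\in\F_2^\ell\times U$, rulers $a\in A$, seeds $(i,z_i)\in[h]\times\F_2^h$, and one \emph{probe} node. Join $(x,u)$ to $a$ iff $\langle a,x\rangle=1$, to $(i,z_i)$ iff $\langle w_i(u),z_i\rangle=1$, and to the probe iff $H(x,u)=-1$. This graph is bipartite. All data nodes share one role, and every other node has its own. There are at most $2^{2h}=2^{t/20}$ roles, so we can add the frame on $t$ nodes.

Let $G_H$ be a blow-up in which the frame, the data nodes, the seeds and the probe each make up a fraction $1/k$ of the nodes, and the rulers make up the rest. Within each of these five groups, all nodes have equally many copies. Let $c$ color each node by its adjacency vector to the frame. This color determines its role.

Consider the event that $v$ is a data node, $y_1$ is the probe, $y_{1+i}$ is a seed of the form $(i,z_i)$ for each $i\le h$, and the remaining $\ell+3$ nodes are rulers spanning $\F_2^\ell$. It is determined by the colors, and its probability does not depend on $H$. By \eqref{eq:span}, this probability is at least $\frac12k^{-2}(kh)^{-h}(1-4/k)^k\ge k^{-3h}$. On this event, the star reveals $x$, $z$ and the sign $H(x,u)\sigma_u(z)$. Arguing as in \eqref{eq:signal}, now with the first bound in \eqref{eq:fourth}, we obtain for $H\ne H'$
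\begin{equation}\label{eq:stars}
\TV\big(\St(G_H,c),\St(G_{H'},c)\big)\ge k^{-3h}\frac{\kappa}{3\sqrt s}>2\eta.
\end{equation}

\paragraph{Approximations inherit the coloring}
Let $G'$ be any graph with $D_k(G_H,G')\le\eps$. We show that some coloring $c'$ of $G'$ satisfies $\TV(\St(G',c'),\St(G_H,c))\le\eta$.

In either graph, call a $t$-tuple $\omega$ of nodes \emph{valid} if it induces $Z$. Let $c_\omega(v)$ be the adjacency vector of $v$ to $\omega$. By Lemma~\ref{lem:frame}, a random tuple in $G_H$ is valid with probability exactly $\alpha$, and $c_\omega=c$ for every valid $\omega$. In $G'$, a random tuple is therefore valid with probability at least $\alpha/2$.

The event that $\omega$ and $\omega'$ are both valid and $c_\omega(v)\ne c_{\omega'}(v)$ is determined by the graph on $2t+1\le k$ sampled nodes. It has probability zero in $G_H$, and so probability at most $\eps$ in $G'$. By averaging, $G'$ has a valid tuple $\omega_0$ such that
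\[
\Pr\big(c_\omega(v)\ne c_{\omega_0}(v)\mid\omega\text{ is valid}\big)\le4\eps/\alpha^2.
\]
Put $c'=c_{\omega_0}$. By a union bound over the nodes of the star, $\St(G',c')$ is within $4k\eps/\alpha^2$ of the average of $\St(G',c_\omega)$ over valid $\omega$.

This average is the law of a function of the graph on the $k$ sampled nodes $(\omega,v,y_1,\dots,y_{k-t-1})$, conditioned on $\omega$ being valid. In $G_H$, the same conditional law is $\St(G_H,c)$. Conditioning on an event of probability $\alpha$ multiplies total variation by at most $2/\alpha$. So the total error is at most $4k\eps/\alpha^2+2\eps/\alpha\le\eta$, as claimed.

\paragraph{Counting}
Each $G_H$ has an $\eps$-approximation on at most $n$ nodes. By \eqref{eq:stars}, the resulting star laws are different for different codewords. Therefore
\[
\lfloor\kappa2^\ell s\rfloor\le n2^{t+1}\log(n+1).
\]
Since $\log(n+1)=O(k^2)$ by the upper bound, we get $\log n\ge k+2\Lambda-O(h\log k)=(1-o(1))(k+2\Lambda)$. \qed

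\subsection{Proof of Theorem~\ref{thm:queries}}

Run the sampling algorithm with $m=k^22^k$ and $r=\lceil9/\eps^2\rceil$. It makes at most $r\binom m2\le5k^44^k/\eps^2$ non-adaptive queries. Its expected error is at most $\eps/3$, so Markov's inequality gives the upper bound.

For the lower bound, take $M_k(3\eps)$ graphs with pairwise distances at least $3\eps$. Uniform blow-ups do not change $P_k$, so we may assume that these graphs have the same node set. By averaging, we can fix the random choices of the algorithm so that it succeeds on at least two thirds of them. On these graphs its outputs are pairwise different. A deterministic algorithm that makes at most $Q$ binary queries has at most $2^Q$ outputs. Hence $Q_k(\eps)\ge\log M_k(3\eps)-1$, and Theorem~\ref{thm:size}(b) completes the proof. \qed

\end{document}
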